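# Optimization of a Deterministic Function on a Group without the Knowledge of its Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a deterministic function $f$ on a compact group from $n$ evaluations. As in the analysis of SOO by Munos, $f$ need only be smooth around one maximum, for an unknown semi-metric $\ell$. Here, however, no hierarchical partition is supplied. We assume only that $\ell$ is invariant and satisfies a relaxed triangle inequality, so its balls may be disconnected and unrelated to any coordinates. We show that the price of this ignorance is at most polynomial, and that a polynomial price is unavoidable. When the near-optimality dimension $d$ is zero, a comparison-based algorithm has loss $e^{-\Omega(\sqrt n/\log n)}$ on every compact group, and no algorithm can guarantee better than $e^{-O(\sqrt n)}$. When $d>0$, the same algorithm has loss $n^{-\Omega(1/d)}$, and no algorithm can guarantee the rate $n^{-1/d}$ obtained with a known semi-metric. On finite groups, the optimal exponent of the number of near-optimal balls lies between $6/5$ and $3$.

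## 1 Introduction

An algorithm evaluates a function $f:G\to\mathbb R$ at $n$ adaptively chosen points and then recommends a point $x(n)$. Its loss is

$$r_n=\sup_{x\in G}f(x)-f(x(n)).\tag{1}$$

Munos [Mun11] assumed that $f$ decreases from a maximizer no faster than a semi-metric $\ell$. With $\ell$ known and cells that shrink geometrically, his algorithm DOO has loss $O(n^{-1/d})$, where $d$ is the near-optimality dimension, and loss $e^{-\Omega(n)}$ if $d=0$. His algorithm SOO does not use $\ell$. It nearly matches the first rate, and has loss $e^{-\Omega(\sqrt n)}$ if $d=0$. SequOOL [BGV19] improves the latter to $e^{-\Omega(n/\log n)}$. Noisy evaluations are treated in [VCM13, GVM15].

All these algorithms receive a hierarchical partition whose cells fit the geometry of the problem. They are thus told the shape of the balls of $\ell$, and adapt only to the radii. A poor partition is costly: even $1-|x_1|-x_2^2$ has $d>0$ for the default one [ST25]. Partitions can be learned heuristically [WFT20], or with guarantees when $f$ depends on a few linear forms [ST25].

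We ask what remains possible when the balls themselves are unknown. Some structure is needed, since relabeling the points at random reduces any method to random search. We take this structure to be a group law under which $\ell$ is invariant. This covers tori, Boolean cubes, permutations and rotations.

Suppose that the target accuracy lies $H$ scales deep, and that $N$ balls cover the near-optimal states at each scale. With $\ell$ and a suitable partition, DOO needs $O(NH)$ expansions. With neither, we prove the following.

1. On every compact group, $N^{O(1)}H^2\log^2(2H)$ evaluations suffice (Theorem 1). The algorithm uses only comparisons and group operations.
2. Order $H^2$ evaluations are necessary on Boolean cubes, even when $N\le 8$ (Theorem 2). The stretched-exponential rate first proved for SOO is therefore the true worst-case rate of this harder problem.
3. Order $N^{6/5}$ evaluations can be necessary when $H=O(\log N)$ (Theorem 3). On finite groups with a doubling semi-metric, $N^3\,\mathrm{polylog}|G|$ evaluations suffice (Theorem 4).

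## 2 Assumptions about the group and the function

Let $G$ be a compact metrizable group, not necessarily abelian, with identity $e$ and Haar probability measure $\mu$. This measure is invariant under left translation, right translation and inversion. An algorithm can sample from $\mu$, multiply and invert. The functions $f$ and $\ell$ are measurable.

**Assumption 1** (Invariant semi-metric). *The function $\ell:G\times G\to\mathbb R^+$ is symmetric, vanishes exactly on the diagonal, and satisfies $\ell(gx,gy)=\ell(x,y)$.*

**Assumption 2** (Local smoothness, as in [Mun11]). *The function $f$ attains its maximum $f^*$ at a point $x^*$ such that $f^*-f(x)\le\ell(x,x^*)$ for all $x$.*

**Assumption 3** (Relaxed triangle inequality). *There is a positive sequence $\delta(h)$ decreasing to $0$, with $\ell\le\delta(0)$, such that $\ell(x,y)\le\delta(h+1)$ and $\ell(y,z)\le\delta(h+1)$ imply $\ell(x,z)\le\delta(h)$.*

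Every positive power of a bounded metric satisfies Assumption 3 with a geometric sequence. Invariance and Assumption 3 replace the partition of [Mun11] and the two assumptions made on it. The algorithms know neither $\ell$ nor $\delta$.

Write

$$B_h=\{s:\ell(e,s)\le\delta(h)\},\qquad X_h=\{x:f(x)\ge f^*-\delta(h)\}.$$

The ball of radius $\delta(h)$ around $x$ is $xB_h$. The assumptions give

$$B_0=G,\qquad B_h^{-1}=B_h,\qquad B_{h+1}B_{h+1}\subset B_h,\qquad x^*B_h\subset X_h.\tag{2}$$

**Definition 1.** *$N_h$ is the least number of balls of radius $\delta(h+3)$ that cover $X_h$.*

A maximal packing by balls of radius $\delta(h+4)$ centered in $X_h$ yields such a cover. So if $\delta(h)=c\gamma^h$, then $N_h\le C\delta(h)^{-d}$, where $d$ is the near-optimality dimension of [Mun11] with $\nu=\gamma^4$.

We call $\ell$ *$K$-doubling* if each $B_h$ is covered by $K$ balls of radius $\delta(h+1)$ centered in $B_h$. Theorem 1 does not assume this.

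## 3 When neither the semi-metric nor a partition is known

### 3.1 The SiMix algorithm

If $x$ is close to $y$, then $zy^{-1}x$ is equally close to $z$, whatever the invariant semi-metric. The Sift-and-Mix algorithm (SiMix), shown in Figure 1, is built on this operation. It keeps a pool of evaluated points. To *draw* a point means to remove a uniformly chosen one from the pool.

> **Parameters:** a width $w\ge10^4$, a depth $H\ge1$ and $\eta\in(0,1)$. Set $m=\lceil w^{120}\log(2H/\eta)\rceil$, $T=w^{46}$ and $\lambda_0=16mH$.
>
> **Initialization:** fill the pool with a Poisson$(\lambda_0)$ number of independent samples from $\mu$.
>
> **Repeat $H$ times:**
>
> 1. **Select.** Draw $z_1,\dots,z_m$. Let $t$ be the $\lceil m/w\rceil$-th largest of their values, and let $E'=\{f\ge t\}$.
> 2. **Sift.** Move each pool point lying in $E'$ to a new pool with probability $1/w$. Then, until the old pool is empty:
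>    - Draw a *pivot* $y$ from the old pool.
>    - For each $x$ in the old pool, compute $I=\{i:z_iy^{-1}x\in E'\}$. If $|I|\ge m/w^4$, delete $x$ and add $z_iy^{-1}x$ to the new pool, with $i$ uniform in $I$.
> 3. **Mix.** Draw $m$ pairs $(a_i,b_i)$ from the new pool and set $s_i=a_ib_i^{-1}$. Each remaining point $x$ independently makes a number of steps that is geometric on $\{0,1,\dots\}$ with mean $T$. A step chooses $i$ and a sign uniformly, and replaces $x$ by $s_i^{\pm1}x$ if that point lies in $E'$. The resulting points form the next pool.
>
> **Return** the best evaluated point. Stop early if the budget is spent or if a draw in step 1 or 3 fails.

Figure 1: The SiMix algorithm.

Sifting raises the whole pool above the new threshold at the cost of a few pivots. It may distort the distribution of the pool, and mixing repairs this. No point is ever copied, so the points remain conditionally independent. Each stage consumes $O(m)$ points, which explains the pool size $O(mH)$ and the quadratic cost in $H$.

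### 3.2 Analysis of SiMix

Set $N=w/10^4$, and fix $h^*\le H$ such that $N_h\le N$ for all $h<h^*$. The algorithm commutes with left translations, so we may assume $x^*=e$.

**Concentration.** Set $\tau=w^{-59}$ and $\zeta=e^{-m\tau^2/8}$. We use two standard facts about $m$ independent, identically distributed variables.

- **(C1)** For real variables, the empirical distribution function is uniformly within $w^{-4}$ of the true one, except with probability $2e^{-2mw^{-8}}\le2\zeta$ [Mas90].
- **(C2)** For vectors of norm at most $b$ in a Hilbert space, the average is within $b\tau$ of its mean, except with probability $\zeta$. Indeed, the expected deviation is at most $b/\sqrt m\le b\tau/2$, and the bounded differences inequality [McD89] applies with increments $2b/m$.

**The pools are Poisson.** Consider a Poisson process with intensity measure $\Lambda$ of total mass $\lambda$. A draw can be realized by giving its points uniform labels in $[0,\lambda]$ and taking the smallest label. Equivalently, take independent variables $Y\sim\Lambda/\lambda$ and $\xi\sim\mathrm{Exp}(1)$. If $\xi>\lambda$, the process is empty. Otherwise $Y$ is drawn and, given $(Y,\xi)$, the remainder is Poisson with intensity $(1-\xi/\lambda)\Lambda$. In both cases the total intensity drops by at most $\xi$.

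We condition on the pairs $(Y,\xi)$ of all past attempts to draw, and on nothing else. Every other operation sorts or moves points independently, by a rule determined by these pairs. By the marking and superposition theorems [Kin93], the old and new pools are therefore conditionally independent Poisson processes. Only draws change their total intensity.

**The invariant.** The *level* of a superlevel set $E$ of $f$ is the largest $h\le h^*$ with $E\subset X_h$. Put $\mu_E=\mu/\mu(E)$, viewed as a measure on all of $G$, and let $\|\cdot\|_E$ be the norm of $L^2(\mu_E)$. Superlevel sets are nested, so if $E$ has level $h<h^*$, then

$$B_{h+1}\subset X_{h+1}\subset E,\qquad \mu_E(B_{h+3})\ge1/N.\tag{3}$$

For such an $E$, we say that the pool is *spread on $E$* if its intensity is proportional to $p\,\mu_E$, where $p$ is a probability density supported on $E$ and

$$\|p\|_E^2\le w,\qquad\int_{B_{h+2}}\big(\tfrac12-p\big)_+\,d\mu_E\le w^{-22}.\tag{4}$$

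We write $p(S)=\int_Sp\,d\mu_E$.

**Lemma 1** (Sifting). *Suppose that a stage starts with a pool spread on a set $E$ of level $h<h^*$. Outside an event of probability $(4+\lambda_0)\zeta$, the following holds as long as the total intensity stays at least $\lambda_0/2$.*

*The set $E'$ has level $h'>h$. If $h'<h^*$, then at most $w^5$ pivots are drawn, and the normalized intensity $q\,\mu_{E'}$ of the new pool after step 2 satisfies*

$$\|(q-w^7)_+\|_{E'}\le0.03,\qquad\int_{B_{h'+1}}(w^{-5}-q)_+\,d\mu_{E'}\le w^{-22}.\tag{5}$$

*Proof.* The $z_i$ are independent with density $p$. Apply (C1) to $-f(z_i)$ and to $\ell(e,z_i)$. We may then assume that every superlevel set and every $B_j$ has empirical frequency within $w^{-4}$ of its $p$-mass.

*The threshold.* By (3) and (4), $p(B_{h+2})\ge1/(2N)-w^{-22}\ge2/w$. So at least $m/w$ of the $z_i$ lie in $B_{h+2}\subset X_{h+1}$. Hence $E'\subset X_{h+1}\subset E$ and $h'>h$. Also $p(E')\ge1/(2w)$, so the Cauchy–Schwarz inequality gives

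$$\rho:=\mu(E')/\mu(E)\ge1/(4w^3).$$

*The pivots.* Assume $h'<h^*$ and let $A=B_{h'+2}$. By (3) for $E'$ and by (4),

$$p(A)\ge\rho/(2N)-w^{-22}\ge2w^{-4}.$$

So at least $m/w^4$ of the $z_i$ lie in $A$. Since $AA\subset B_{h'+1}\subset E'$, a pivot $y$ removes from the old pool every $x$ with $y^{-1}x\in A$.

It follows that the balls $yB_{h'+3}$ around the pivots are disjoint. Each has measure at least $\mu(E')/N$. Since $E$ is covered by $N$ translates of $B_{h+3}$, these balls lie in $N$ translates of $B_{h+2}$, whose total measure is at most $N\mu(E)$. The number $R$ of pivots therefore satisfies

$$R\le N^2/\rho\le w^5.$$

*The new density.* For $y\in G$, define

$$F_y(x)=\frac1m\sum_{i=1}^m p(yz_i^{-1}x).$$

For fixed $y$, invariance of $\mu$ and the Cauchy–Schwarz inequality bound its expectation by

$$\bar F_y(x)=\int p(z)\,p(yz^{-1}x)\,d\mu_E(z)\le\|p\|_E^2\le w.$$

Call $y$ *bad* if $\|F_y-\bar F_y\|_E>\tau\sqrt w$. By (C2), a fixed $y$ is bad with probability at most $\zeta$. After step 1 the pool has intensity $\lambda p\,\mu_E$ for some $\lambda\le\lambda_0$. By Fubini's theorem, it contains a bad point with probability at most $\lambda_0\zeta$. So we may assume that no pivot is bad.

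The points moved unchanged contribute intensity $(\lambda p/w)\mu_E$ on $E'$. A pivot $y$ sends a point $x$ to $z_iy^{-1}x$ with probability at most $w^4/m$ for each $i$, so it contributes at most $\lambda w^4F_y\,\mu_E$. The new total intensity lies in $[\lambda/2,\lambda]$, and $\mu_E=\rho\,\mu_{E'}$. Thus, on $E'$,

$$\frac{\rho p}{w}\le q\le2\rho\Big(\frac pw+w^4\sum_{y\text{ pivot}}F_y\Big).$$

We have $2\rho w^4\sum_y\bar F_y\le2N^2w^5\le w^7$. Moreover $\|\rho\phi\|_{E'}\le\|\phi\|_E$ for every $\phi$. Hence

$$\|(q-w^7)_+\|_{E'}\le2w^{-1/2}+2w^9\tau\sqrt w\le0.03.$$

Finally, $w^{-5}\le\rho/(2w)$, so $(w^{-5}-q)_+\le\rho(\frac12-p)_+$ on $E'$. Integrating over $B_{h'+1}\subset B_{h+2}\cap E'$ gives the second half of (5). $\square$

The next lemma restores (4) with its original constants, so errors do not accumulate across stages. The set $E'$ may be very irregular, and the walk need not mix on all of it. We only use that most of the pool can reach one ball around the optimum in a single step.

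**Lemma 2** (Mixing). *Suppose that $E'$ has level $h'<h^*$ and that (5) holds. Outside an event of probability $\zeta$, if the draws of step 3 succeed, then the resulting pool is spread on $E'$.*

*Proof.* All integrals and norms are taken with respect to $\mu_{E'}$. Let $A=B_{h'+2}$, and define

$$\bar q=\min(q,w^7),\qquad F=\Big\{x\in E':\int_{xA}\bar q\ge w^{-9}\Big\},\qquad q_0=\bar q\,1_F.$$

Cover $E'$ by at most $N$ translates of $B_{h'+3}$. A translate that contains a point $x\in E'\setminus F$ lies in $xA$, so it has $\bar q$-mass below $w^{-9}$. Thus $\|\bar q-q_0\|^2\le w^7\cdot Nw^{-9}$. With (5), this gives

$$\|q-q_0\|\le0.04,\qquad\int q_0\ge0.96.$$

For $x\in A$ we have $xA\subset B_{h'+1}$, so $\int_{xA}\bar q\ge w^{-5}/N-w^{-22}\ge w^{-9}$. Hence $A\subset F$.

*The averaged walk.* Let $P_s$ be the transition operator on $E'$ of one step that uses $s^{\pm1}$. It is a self-adjoint Markov operator, and hence a contraction. Let $P=\mathbb E P_s$, where $s=ab^{-1}$ and $a,b$ are independent with density $q$. The proposal from $x$ has density

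$$k(x,x')=\int q(xg)\,q(x'g)\,d\mu_{E'}(g).$$

For $x\in F$ and $x'\in A$, restrict this integral to $g\in A$. By (5),

$$k(x,x')\ge\int_A\bar q(xg)\Big[w^{-5}-\big(w^{-5}-q(x'g)\big)_+\Big]d\mu_{E'}(g)\ge w^{-14}-w^{-15}\ge\tfrac12w^{-14}.\tag{6}$$

A geometric number of steps has transition operator $\mathcal R=(I+T(I-P))^{-1}$. Put $u=\mathcal Rq_0$, and let $\bar u$ be the mean of $u$ on $A$. Then $u\ge0$, $\int u=\int q_0$, and

$$\|u\|^2+\frac T2\iint_{E'\times E'}k(x,x')\big(u(x)-u(x')\big)^2=\langle q_0,u\rangle\le w^7.\tag{7}$$

Restrict the double integral to $F\times A$, and use (3), (6) and Jensen's inequality. This gives

$$\int_F(u-\bar u)^2\le4Nw^{21}/T\le w^{-24}.\tag{8}$$

Since $q_0$ is supported on $F$, (7) and (8) imply

$$0.96^2\le\|u\|^2\le\langle q_0,u\rangle\le\bar u+\|q_0\|\,w^{-12}\le\bar u+0.01.$$

Thus $\bar u\ge0.9$. Also $\bar u\le1/\mu_{E'}(A)\le N$, so $\|u\|^2\le N+1$.

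*The actual walk.* The algorithm uses $\hat P=\frac1m\sum_iP_{s_i}$ and the contraction $\hat{\mathcal R}=(I+T(I-\hat P))^{-1}$. The function $u$ is determined before the $s_i$ are drawn. By (C2), $\|(\hat P-P)u\|\le\tau\sqrt w$ except with probability $\zeta$. The resolvent identity then gives

$$\|\hat{\mathcal R}q_0-u\|=T\,\|\hat{\mathcal R}(\hat P-P)u\|\le w^{-12}.$$

The next density is $p'=\hat{\mathcal R}q\ge\hat{\mathcal R}q_0$. It satisfies

$$\|p'\|\le\sqrt{N+1}+w^{-12}+0.04\le\sqrt w.$$

Since $\bar u\ge0.9$, every real $v$ satisfies $(\frac12-v)_+\le(v-\bar u)^2$. Using $A\subset F$ and (8), we conclude that

$$\int_A\big(\tfrac12-p'\big)_+\le\int_A(\hat{\mathcal R}q_0-\bar u)^2\le(2w^{-12})^2\le w^{-22}.\qquad\square$$

**Theorem 1.** *Let Assumptions 1–3 hold. Let $h^*\le H$ satisfy $N_h\le w/10^4$ for all $h<h^*$. With probability at least $1-\eta$, SiMix evaluates a point of value at least $f^*-\delta(h^*)$ within its first*

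$$w^{246}H^2\log^2(2H/\eta)\tag{9}$$

*evaluations.*

*Proof.* Except with probability $2\zeta$, the initial pool has at most $2\lambda_0$ points, and the first $4mH$ exponential variables $\xi$ sum to at most $8mH=\lambda_0/2$. During the first $4mH$ attempts to draw, the total intensity then stays at least $\lambda_0/2$. In particular, the draws in steps 1 and 3 succeed.

If $G$ has level $h^*$, any point will do. Otherwise the initial pool is spread on $G$, with $p=1$. We apply Lemmas 1 and 2 repeatedly. Each stage makes at most $3m+w^5+1\le4m$ attempts to draw, and it raises the level. So within $H$ stages, step 1 produces a set $E'$ of level $h^*$. This set contains one of the evaluated points $z_i$.

A geometric walk exceeds $m$ steps with probability at most $e^{-m/(T+1)}\le\zeta$. If none does, the number of evaluations up to this time is at most

$$2\lambda_0\big(1+H(w^5+1)m\big)\le96H^2w^5m^2,$$

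which is at most (9). The total failure probability is at most $(2+H(5+3\lambda_0))\zeta\le60mH^2\zeta$. This is below $\eta$, because $\zeta\le(2H/\eta)^{-w^2/8}$ and $w\ge10^4$. $\square$

The parameters can be removed. Given $n$, run one copy for each $j\ge14$, with budget $n/j^2$, $w=2^j$ and $\eta=1/n$. Use the largest $H$ for which (9) fits this budget, and skip the copy if there is none. Return the best point seen.

**Corollary 1.** *Suppose that $\delta(h)=c\gamma^h$ and $N_h\le C\delta(h)^{-d}$. For $n$ large enough, with probability at least $1-1/n$, this parameter-free algorithm satisfies:*

- *if $d=0$, then $r_n\le\exp(-c'\sqrt n/\log n)$;*
- *if $d>0$, then $r_n\le c''n^{-1/(250d)}$.*

*The constants and the threshold on $n$ depend only on $c,\gamma,C,d$, and not on $G$.*

*Proof.* If $d=0$, consider the first copy with $w\ge10^4C$. It has $H=\Omega(\sqrt n/\log n)$, and we take $h^*=H$.

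If $d>0$, consider a copy with $w\asymp n^{1/250}$. Its depth $H$ grows polynomially in $n$. Let $h^*$ be the first $h$ with $C\delta(h)^{-d}>w/10^4$. Then $h^*=O(\log n)\le H$ and $\delta(h^*)=O(w^{-1/d})$. $\square$

**Remark 1.** *As with SOO, the bounds hold for the best admissible $\ell$, which now ranges over all shapes of balls. The powers of $w$ were chosen to shorten the proof, and are not meant for practical use. If a plausible partition is available, giving half the budget to SequOOL retains its guarantee as well.*

### 3.3 Examples

**Example 1 (hidden periodicities).** On the torus $\mathbb R^D/\mathbb Z^D$, let

$$\ell(x,y)=\sum_{i=1}^ka_i\,\|\langle\omega_i,x-y\rangle\|^{\alpha_i}.$$

Here $\|\cdot\|$ is the distance to the nearest integer, the unknown $\omega_i$ generate $\mathbb Z^D$, the $a_i$ are positive, and $\alpha_i\in[1/\alpha,\alpha]$. Assumption 3 holds with $\delta(h)=2^{-(\alpha+1)h}\sup\ell$. Let $f$ be any measurable function with

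$$c_1\,\ell(x,x^*)\le f^*-f(x)\le\ell(x,x^*).$$

On $X_h$, the $i$-th phase lies in an arc of length at most $2(\delta(h)/(c_1a_i))^{1/\alpha_i}$. Cut this arc into pieces of length at most $(\delta(h+3)/(ka_i))^{1/\alpha_i}$. Two points whose phases fall in the same pieces are within $\delta(h+3)$ of each other. So $N_h$ is bounded in terms of $k$, $\alpha$ and $c_1$ alone.

Hence $\tilde O(\log^2(1/\varepsilon))$ evaluations give loss $\varepsilon\sup\ell$, **uniformly in the frequencies and amplitudes**, and so regardless of the number of local maxima. This class contains anisotropic maxima such as $-|x_1|-x_2^2$, and Rastrigin-type functions with arbitrarily many wells. A dyadic partition fits poorly: for $\ell(x,y)=\|x-y\|+\|\omega(x-y)\|$, every interval longer than $1/\omega$ has diameter at least $1/2$.

**Example 2 (alignment).** Let $G$ act by isometries on a metric space, for instance by rotating images. For an unknown object $u$ with trivial stabilizer, let $f(x)=-\mathrm{dist}(xu,x^*u)$. Then $\ell(x,y)=\mathrm{dist}(xu,yu)$ is an invariant metric and $X_h=x^*B_h$. If $\ell$ is $K$-doubling, then $N_h\le K^3$ and $d=0$. No regularity of $u$ in the usual coordinates enters the bound.

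### 3.4 Comparison with previous works

**Optimistic optimization.** The closest results are those of [Mun11, BGV19], which require a partition, and of [ST25], which learns a linear subspace on which to build one. The implicit metric of [Sli11] also comes with a known tree. We know of no published bound that is uniform over the class in Example 1.

**Population methods.** The move $zy^{-1}x$ is that of differential evolution [SP97], and its use as a Metropolis proposal is due to ter Braak [tB06]. Raising a quantile threshold is the principle of nested sampling [Ski06]. A binary version of differential evolution is analyzed on specific test functions in [DZ20].

**Sieves.** Reducing points against pivots recalls sifting in permutation groups [Sim70] and the sieves of [AKS01, BKW03]. Those methods can tell whether a point is close to a pivot. SiMix cannot, and its test may accept a distant pivot. Lemmas 1 and 2 show that such mistakes can be tolerated.

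## 4 The price of not knowing the semi-metric

Both lower bounds hold for randomized algorithms that observe exact values and have unlimited computation. They use invariant ultrametrics on Boolean cubes, for which Assumption 3 holds with any decreasing sequence of radii.

### 4.1 The case $d=0$

For an invertible matrix $M$ over $\mathbb F_2$ and distinct $x,y\in\mathbb F_2^D$, let $\ell(x,y)=2^{-j}$, where $j$ is the number of leading zeros of $M(x-y)$. Let $f=-\ell(\cdot,x^*)$ and $\delta(h)=2^{-h}$. The $B_h$ form a flag of subspaces, and $N_h\le8$. Given the partition into their cosets, DOO has loss $2^{-\Omega(n)}$.

**Theorem 2.** *Let $n\ge1$, $H=\lceil12\sqrt{n+1}\rceil$ and $D\ge2H$. For every algorithm, there are $M$ and $x^*$ such that $r_n>2^{-H}$ with probability at least $1/2$.*

*Proof.* Count the recommendation as one more query, and put $n'=n+1$. Take independent uniform affine forms $\varphi_1,\dots,\varphi_H$. Except with probability $2^{H-D}$, their linear parts are independent. In that case we complete them to a map $x\mapsto M(x-x^*)$.

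Call a query successful if all $H$ forms vanish on it. Any other query has loss greater than $2^{-H}$, and its value depends only on the first index $i$ with $\varphi_i(x)=1$. So we can answer a query by revealing $\varphi_1(x),\varphi_2(x),\dots$ until a $1$ appears, and stop at the first success.

View each $\varphi_i$ as a linear form in $(1,x)$. Let $V_i$ be the span of the vectors on which it has been revealed, and put $V_{H+1}=\{0\}$. Then

$$V_{i+1}\subset V_i\cap\ker\varphi_i.$$

Revealing $\varphi_i$ outside the current $V_i$ is a fresh fair coin flip, and all other revealed values are already determined. The total number of flips is therefore $\sum_i\dim V_i$.

Each query produces at most one flip equal to $1$. By Hoeffding's inequality, fewer than $4n'$ flips are made, except with probability $e^{-n'/2}$.

Now generate the flips of each form from its own sequence of coins. Except with probability $e^{-H/8}$, at least $H/4$ of these sequences begin with $1$. After a success, every form has used its first coin. For each $i$ whose first coin is $1$, we then have $\dim V_i>\dim V_{i+1}$. Hence

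$$\sum_i\dim V_i\ge1+2+\dots+\lceil H/4\rceil\ge H^2/32>4n',$$

a contradiction. So the probability of success is at most $2^{-H}+e^{-n'/2}+e^{-H/8}<1/2$. Averaging gives a fixed pair $(M,x^*)$ with the stated property. $\square$

**Remark 2.** *Together with Corollary 1, this shows that the worst-case loss over compact groups at $d=0$ is $\exp(-\tilde\Theta(\sqrt n))$. In particular, no method of learning a partition can recover the rate of SequOOL in general. If $M$ is restricted to permutation matrices, this is the LeadingOnes problem, which needs only $O(D\log\log D)$ queries [AAD+13].*

### 4.2 The case $d>0$

Assumption 2 requires the balls around $x^*$ to consist of good points. We arrange for one fixed set of good points to meet this requirement for every possible $x^*$. The next lemma is a finite analogue of Nikodym's set [Nik27]. Related Kakeya-type sets are studied in [KLSS11].

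**Lemma 3.** *For every $k\ge1$, there is a set $S\subset\mathbb F_2^{6k}$ with $|S|<2^{5k}$ such that every point $x$ admits a $k$-dimensional subspace $W(x)$ with $x+(W(x)\setminus\{0\})\subset S$.*

*Proof.* For a linear map $c:\mathbb F_2^k\to\mathbb F_2^{5k}$, let $U$ be the set of vectors whose support is disjoint from that of $c(\sigma)$ for some $\sigma\ne0$. If $c$ is uniformly random, then so is each such $c(\sigma)$. Since $(3/2)^5<8$,

$$\mathbb E|U|\le(2^k-1)(3/2)^{5k}<2^{4k}.$$

Fix $c$ with $|U|<2^{4k}$, and let $S=U\times\mathbb F_2^k$. For $x=(a,b)$, let

$$W(x)=\{(a\odot c(\sigma),\sigma):\sigma\in\mathbb F_2^k\},$$

where $\odot$ is the coordinatewise product. The vector $a+a\odot c(\sigma)$ vanishes on the support of $c(\sigma)$, so it lies in $U$ when $\sigma\ne0$. $\square$

**Theorem 3.** *Let $d>0$ and $n\ge1$, and let $k$ be the least integer with $2^{6k}\ge2(n+1)$. On $\mathbb F_2^{6k}$ there is a family of pairs $(f,\ell)$ satisfying Assumptions 1–3, in which $\ell$ is $2$-doubling and*

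$$\delta(h)=2^{-h/(2d)},\qquad N_h\le16\min\big(\delta(h)^{-d},\,2^{5k}\big).$$

*Every algorithm has, on some pair of this family, loss*

$$r_n\ge(256n)^{-11/(12d)}$$

*with probability at least $1/2$.*

*Proof.* For each $x^*$, choose a complete flag $G=W_0\supset\dots\supset W_{6k}=\{0\}$ with $W_{5k}=W(x^*)$. Put $a_i=\delta(i+\min(i,5k))$, and let $\ell(x,y)=a_i$ when $x-y\in W_i\setminus W_{i+1}$. This is an invariant ultrametric, and $B_{h+1}$ has index at most $2$ in $B_h$.

Let $f_0=-a_{6k-1}$ on $S$ and $f_0=-a_{5k-1}$ elsewhere. Define $f(x^*)=0$, and $f=f_0$ at every other point.

Assumption 2 holds on $S$, because $a_{6k-1}$ is the smallest nonzero distance. If $x\notin S$ and $x\ne x^*$, then $x-x^*\notin W_{5k}$ by Lemma 3. So $\ell(x,x^*)\ge a_{5k-1}$, and the assumption holds there too.

For $h\le10k-2$, we have $B_h=W_{\lceil h/2\rceil}$, so $N_h\le2^{\lceil h/2\rceil+3}$. For larger $h$, we have $X_h\subset S\cup\{x^*\}$, so $N_h\le2^{5k}$. Since $\delta(h)^{-d}=2^{h/2}$, this gives the stated bound on $N_h$.

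Until it queries $x^*$, an algorithm sees only the fixed function $f_0$. If $x^*$ is uniform, the algorithm therefore queries or recommends it with probability at most $(n+1)/2^{6k}\le1/2$. Otherwise its loss is at least $a_{6k-1}\ge2^{-11k/(2d)}$. The claim follows from $2^{6k}\le256n$. $\square$

**Remark 3.** *On the tree of cosets of the $W_i$, DOO expands at most $\min(2^i,2^{5k})$ cells of depth $i$. It has loss $O(n^{-1/d})$, and it finds $x^*$ in $O(N\log N)$ evaluations, where $N=2^{5k}$. Without that tree, order $N^{6/5}=|G|$ evaluations are needed, as many as for exhaustive search.*

### 4.3 A cubic bound on finite groups

On finite groups, the exponent of $N$ in Theorem 1 can be lowered to $3$ if only evaluations are counted. The method first approximates the good set from a sample, as in Occam bounds [BEHW87]. It then fills the holes by a voting step, in the spirit of self-correction [BLR93]. It knows $K$ and $N$, and it is not computationally efficient.

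Let $\mathcal C$ be the family of sets $xD_1\cdots D_J$, where $x\in G$, $1\le|D_i|\le K$ and $J=\lfloor3\log_2|G|\rfloor$. Then $\log|\mathcal C|=O(K\log^2|G|)$.

**Lemma 4.** *If $G$ is finite and $\ell$ is $K$-doubling, then for each $j$ some $C\in\mathcal C$ satisfies $x^*B_{j+1}\subset C\subset x^*B_j$.*

*Proof.* Choose $D_i\subset B_i$ with $|D_i|\le K$ and $B_i\subset D_iB_{i+1}$, taking $D_i=\{e\}$ when $B_i=B_{i+1}$. The balls eventually equal $\{e\}$. By (2), the product $D_{j+1}D_{j+2}\cdots$ lies between $B_{j+1}$ and $B_j$.

If $i\ge1$ and $s\in B_i\setminus B_{i+1}$, then $B_{i+2}$ and $sB_{i+2}$ are disjoint subsets of $B_{i-1}$. So $|B_{i-1}|\ge2|B_{i+2}|$. This can happen at most $\log_2|G|$ times in each residue class of $i$ modulo $3$. Hence at most $J$ factors are nontrivial. $\square$

**Theorem 4.** *Let $G$ be finite, let Assumptions 1–3 hold, and let $\ell$ be $K$-doubling with $K\ge2$. Suppose that $|X_h|\le N|B_h|$ for all $h<H$, which holds in particular if $N_h\le N$. Then*

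$$O\big(K^{16}N^3\log^3(2|G|/\eta)\big)$$

*evaluations suffice to find a point of $X_H$ with probability at least $1-\eta$.*

*Proof.* Put $W=1024N^3K^{12}$. The algorithm keeps an explicit set $S$ and a number $v$ such that

$$|S|\le Wv,\qquad\text{and for some }j,\quad x^*B_j\subset S\ \text{ and }\ |B_j|\ge v.\tag{10}$$

Initially $S=G$ and $v=|G|$. Let $L=c_0K^3\log(2|G||\mathcal C|/\eta)$, for a large absolute constant $c_0$. With $v'=v/K^3$ and $a=NKv$, a round proceeds as follows.

1. Evaluate each point of $S$ independently with probability $\pi=\min(1,L/v)$. Call the best $\lfloor2\pi a\rfloor$ sampled points *good*, breaking ties by a fixed order.
2. Call $C\in\mathcal C$ *full* if $C\subset S$ and all its sampled points are good. Starting from $U=\emptyset$, add to $U$ any full $C$ with $|C\setminus U|>v'/6$, until none remains.
3. Let $S'$ be the set of $x$ such that $yz^{-1}x\in U$ for at least $v'^2/2$ pairs $(y,z)\in U^2$. Replace $(S,v)$ by $(S',v')$.

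If (10) holds for some $j\ge H$, step 1 hits $X_H$ except with probability $e^{-L}$. This case occurs at the latest when $v\le1$, so $O(\log(2|G|))$ rounds suffice.

Otherwise, take the largest $j$ in (10). Then $|B_{j+1}|<v$, so $|B_j|<Kv$ and $|X_j|<a$. Let $E$ consist of the best $\lfloor4a\rfloor$ points of $S$, or of all of $S$ if it is smaller. Except with probability $O(|\mathcal C|)\,e^{-\Omega(L/K^3)}$, the following hold:

- all sampled points of $X_j$ are good, and all good points lie in $E$, by Chernoff bounds;
- every $C\in\mathcal C$ with $C\subset S$ and $|C\setminus E|>v'/12$ contains a sampled point outside $E$, by a union bound.

Both statements are deterministic when $\pi=1$.

Every full set thus has at most $v'/12$ points outside $E$. So at least half of the points added to $U$ at each addition lie in $E$, and $|U|\le8a$. The set given by Lemma 4 is full, so $|x^*B_{j+1}\setminus U|\le v'/6$.

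Fix $x\in x^*B_{j+3}$. Choose $y,z$ independently and uniformly in that ball, which has at least $v'$ points. Each of $y$, $z$ and $yz^{-1}x$ lies in $x^*B_{j+1}$, and misses $U$ with probability at most $1/6$. Hence $x\in S'$. Counting triples of points of $U$ gives

$$|S'|\le2|U|^3/v'^2\le Wv'.$$

So (10) holds for $(S',v')$, with index $j+3$.

By a further Chernoff bound, each round uses at most $2LW$ evaluations, except with probability $e^{-\Omega(L)}$. Summing the costs and the failure probabilities over the rounds completes the proof. $\square$

## 5 Conclusions

On a compact group, smoothness around a single maximum can be exploited without a partition and without knowing which points are close. For every invariant semi-metric with a relaxed triangle inequality, the cost is polynomial in the two quantities $N$ and $H$ that govern DOO. A polynomial loss is unavoidable in each of them. Adapting to the radii of known cells is almost free [Mun11, BGV19], but adapting to the cells themselves is not.

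The exponent of $H$ is exactly $2$. We have not determined the exponent of $N$. For doubling semi-metrics on finite groups it lies between $6/5$ and $3$, up to powers of $\log|G|$, and our efficient algorithm has a much larger one. Our lower bounds are proved on Boolean cubes, and they leave room for faster rates on particular groups.
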